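# A Short Proof of the Relative Frequency Theorems for Generalized Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a weakly reversible Markov chain on a finite connected graph, with transition probabilities of the order of powers of time and with distinct objective values at the vertices. Hannig, Chong, and Kulkarni determined when the relative frequency of the global minimizer tends to one almost surely and, in that case, how fast the other frequencies decay. We give a short, self-contained proof of both theorems, including their critical cases. It rests on one inequality comparing weighted occupation times, which comes from the fact that entrances to a set alternate with exits from it. The proof needs the transition probabilities only up to constant factors, and it determines the critical rate up to a power of the logarithm.

*Key words:* simulated annealing; relative frequency; occupation time; cut balance

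*MSC2020 subject classification:* Primary: 60J10, 60F15; secondary: 65C40, 90C15

## 1. Introduction

Simulated annealing looks for the minimizer of a function on a finite graph by running a random walk whose uphill moves become rarer with time. Hajek [8] characterized the cooling schedules under which a weakly reversible walk of this kind converges in probability to the global minimizers. Hannig, Chong, and Kulkarni [9] asked how a single run divides its time among the vertices. For a class of weakly reversible chains that they call *generalized simulated annealing*, they found a necessary and sufficient condition for the minimizer to have limiting relative frequency one. Under that condition, they also found the almost sure order of every other relative frequency.

Their proof, the only earlier one of these statements that we know, starts from strong laws for sums of independent Bernoulli and geometric variables. It treats two-state chains by coupling them with such sums. A further coupling handles the highest vertex of a general graph. That vertex is then deleted, the hypotheses are verified for the time-changed chain on the smaller graph, and the procedure is repeated.

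The proof given here works with the original chain throughout. We weight a visit to a vertex $u$ at time $k$ by $k^{f(u)-a}$, where $f$ is the objective function and $a$ is a parameter. Lemma 4.1 says that if two vertices are joined by a path of height at most $a$, then their weighted occupation times are comparable on every time interval, up to an error with an exponential tail. Convergence, trapping, and the rates follow by choosing $a$ and the interval. The only tools are Markov's inequality, the first Borel–Cantelli lemma, and Kronecker's lemma.

The closest precedent is the work of Connors and Kumar [3, 4], to whom we owe the idea of balancing weighted crossings of a cut. They define the *recurrence order* of a state as the exponent at which a weighted series of occupation probabilities stops converging, and they derive balance equations for these orders. Borkar [2] gave a pathwise version, and Niemiro and Pokarowski [11] used recurrence orders to describe the recurrent classes and tail events. Our Lemma 4.2 is close in spirit to that theory. A recurrence order, however, does not determine an occupation time up to constants or bound it from below at all large times. What we add is a form of the balance that holds on each finite interval and does both. The exponential estimate used to prove it is a standard device, found for instance in Freedman [6]. Pillai and Smith [12] also pass occupation bounds between neighboring sets, in the setting of homogeneous chains.

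Occupation times of annealing chains have been studied by other methods as well; see Gantert [7], Miclo [10], and Dietz and Sethuraman [5]. Recently Benaïm, Bravo, and Faure [1] used spectral gap estimates to prove almost sure convergence without weak reversibility. Their general theorem requires the energy barrier to be less than half of the critical value allowed here, and its rates are in $L^1$.

Section 2 sets out the model and the two theorems, and §3 gives two applications. All of the proof is in §4. In §5 we allow ties among the objective values.

**Notation and terminology.** We write $\mathbf 1(\cdot)$ for an indicator. The relative frequency of a set $A$ is

$$\mathscr F_n(A)=\frac1n\sum_{k=1}^n \mathbf 1(X_k\in A),$$

and $\mathscr F_n(v)=\mathscr F_n(\{v\})$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ eventually lies between two positive constants. Intervals of time consist of integers. Kronecker's lemma states that if $\sum_k x_k/k$ converges, then $n^{-1}\sum_{k\le n}x_k\to0$.

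## 2. Generalized simulated annealing

Let $(\mathscr V,\mathscr E)$ be a finite connected directed graph without loops. Let $f:\mathscr V\to\mathbb R$ take distinct values, and let $v_*$ be its minimizer. Each edge $uv$ carries an exponent $g(u,v)\ge0$.

Let $X_1,X_2,\dots$ be a Markov chain on $\mathscr V$ with transition probabilities $p_k(u,v)=P(X_{k+1}=v\mid X_k=u)$. We call it a *generalized simulated annealing process* if it changes state only along edges and there are constants $\kappa,k_0\ge1$ such that

$$\kappa^{-1}k^{-g(u,v)}\le p_k(u,v)\le \kappa\,k^{-g(u,v)}\qquad (uv\in\mathscr E,\ k\ge k_0).\tag{1}$$

The assumption in [9] is that $p_k(u,v)$ is asymptotic to $g_c(u,v)k^{-g_r(u,v)}$ with $g_c(u,v)>0$. This implies (1) with $g=g_r$.

The *height* of an edge $uv$ is $f(u)+g(u,v)$, and the height of a path is the largest height of its edges. For $u\ne v$, let $h(u,v)$ be the least height of a path from $u$ to $v$, or $\infty$ if there is none. Put $h(v,v)=f(v)$. Since $g\ge0$ and paths can be concatenated,

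$$f(u)\le h(u,w)\le\max\{h(u,v),h(v,w)\}.\tag{2}$$

**Definition 2.1.** The process is *weakly reversible* if $h(u,v)=h(v,u)$ for all $u,v$.

**Definition 2.2.** The process is *height normalized* if $h(v,v_*)\le f(v)+1$ for all $v$.

Under weak reversibility every edge can be undone by a path, so all values of $h$ are finite. The following two results contain Theorems 2.1 and 2.2 of [9].

**Theorem 2.1.** *Let the process be weakly reversible, with any starting point.*

*(i) If it is height normalized, then $\mathscr F_n(v_*)\to1$ a.s.*

*(ii) If it is not, then there is a vertex $v\neq v_*$ with $h(v,v_*)-f(v)>1$ such that $P(\mathscr F_n(v)\to1)>0$. In particular, this holds when $X_1=v$.*

**Theorem 2.2.** *Let the process be weakly reversible and height normalized, with any starting point. For a vertex $v$, put*

$$\Delta=f(v)-f(v_*),\qquad a=h(v_*,v)-f(v_*).$$

*(i) If $a<1$, then $\mathscr F_n(v)\asymp n^{-\Delta}$ a.s.*

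*(ii) If $a=1$, then there is a constant $K$ such that a.s., for all large $n$,*

$$n^{-\Delta}(\log n)^{-K}\le \mathscr F_n(v)\le n^{-\Delta}(\log n)^{K}.$$

*(iii) If $a>1$, then a.s. $v$ is visited finitely often, so that $\mathscr F_n(v)$ is either identically zero or $\asymp n^{-1}$.*

Part (ii) slightly sharpens the conclusion of [9], which is $\mathscr F_n(v)=n^{-\Delta+o(1)}$.

## 3. Applications

We recall two of the examples in [9]. In both, $R(u,v)>0$ is the probability of proposing the edge $uv$, and $d>0$ is a constant. We assume that the graph is connected and contains the reverse of each of its edges.

**3.1. Simulated annealing.** Let the cost function $l$ take distinct values, and use the temperature $d/\log(k+1)$ at time $k$. Then

$$p_k(u,v)=R(u,v)\,(k+1)^{-[l(v)-l(u)]_+/d}.$$

Take $f=l/d$ and $g(u,v)=[l(v)-l(u)]_+/d$. The edge $uv$ has height $\max\{f(u),f(v)\}$, so the process is weakly reversible. Let $d^*$ be the least number such that every $v$ has a path to $v_*$ on which $l\le l(v)+d^*$. By Theorem 2.1, $\mathscr F_n(v_*)\to1$ a.s. exactly when $d\ge d^*$, which is Hajek's threshold.

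**3.2. Stochastic ruler algorithm.** In the algorithm of Yan and Mukai [13],

$$p_k(u,v)=R(u,v)\,q(v)^{M_k},\qquad M_k=\lfloor d^{-1}\log(k+k_1)\rfloor,$$

where $k_1\ge1$ is fixed. Assume that the numbers $q(v)\in(0,1)$ are distinct, and take $g(u,v)=f(v)=-d^{-1}\log q(v)$. The rounding makes $k^{g(u,v)}p_k(u,v)$ oscillate, but (1) holds. The edge $uv$ has height $f(u)+f(v)$, so the process is weakly reversible and the results of §2 apply.

## 4. Proofs

The process is weakly reversible throughout this section. For a vertex $u$, a real number $a$, and a finite interval of times $I$, define

$$W_u^a(I)=\sum_{k\in I}k^{f(u)-a}\,\mathbf 1(X_k=u).$$

We write $p_k(u,B)=\sum_{w\in B}p_k(u,w)$.

**Lemma 4.1.** *Let $a\ge h(u,v)$. There is a constant $C\ge1$ such that, for every interval $I=[m,n]$ and every $t\ge1$,*

$$P\big(W_u^a(I)>C\,(W_v^a(I)+t)\big)\le Ce^{-t}.$$

*The same $C$ works when the chain is started at time $m$ from any distribution.*

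*Proof.* Times before $k_0$ contribute a bounded amount to $W_u^a(I)$, which can be absorbed in $Ct$. So assume $m\ge k_0$. Abbreviate $W_w=W_w^a(I)$ and $W_B=\sum_{w\in B}W_w$.

Let $B$ be any set of vertices with $v\in B$ and $u\notin B$. Let $xy$ be an edge of least height among those entering $B$, so that $x\notin B$ and $y\in B$. Call its height $H$. Every path from outside $B$ into $B$ has height at least $H$. Hence $H\le h(u,v)\le a$. Moreover, every edge $wz$ leaving $B$ has height at least $h(w,z)=h(z,w)\ge H$.

The weights $\lambda_k=k^{H-a}$ are therefore nonincreasing and at most $1$, and (1) gives

$$\lambda_k\,p_k(x,B)\ge\kappa^{-1}k^{f(x)-a},\qquad \lambda_k\,p_k(w,B^c)\le\kappa|\mathscr V|\,k^{f(w)-a}\quad(w\in B).\tag{3}$$

Record the crossings of the boundary of $B$ by

$$D_k=\lambda_k\big(\mathbf 1(X_k\in B)-\mathbf 1(X_{k+1}\in B)\big).$$

Exits and entrances alternate. Thus the nonzero $D_k$ alternate in sign and have nonincreasing absolute values, at most $1$. It follows that on every sample path

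$$\sum_{k\in I}D_k\ge-1.\tag{4}$$

Given the past up to time $k$, with $X_k=w$, the conditional mean of $e^{D_k}$ equals

$$1+(e^{\lambda_k}-1)\,p_k(w,B^c)\quad\text{if }w\in B,\qquad 1-(1-e^{-\lambda_k})\,p_k(w,B)\quad\text{if }w\notin B.$$

For $0\le\lambda\le1$ we have $e^\lambda-1\le2\lambda$ and $1-e^{-\lambda}\ge\lambda/2$. By (3) and $1+s\le e^s$, the conditional mean is at most

$$\exp\Big(k^{f(w)-a}\Big[2\kappa|\mathscr V|\,\mathbf 1(w\in B)-\frac1{2\kappa}\mathbf 1(w=x)\Big]\Big).$$

Conditioning successively on the past at times $n,n-1,\dots,m$, we obtain

$$E\exp\Big(\sum_{k\in I}D_k+\frac{W_x}{2\kappa}-2\kappa|\mathscr V|\,W_B\Big)\le1.$$

Now (4) and Markov's inequality give, with $C_0=4\kappa^2|\mathscr V|$,

$$P\big(W_x>C_0(W_B+t)\big)\le e^{1-t}.\tag{5}$$

Start from $B=\{v\}$, adjoin the vertex $x$ just found, and repeat until $B$ contains $u$. This sequence of sets is nonrandom, and there are fewer than $|\mathscr V|$ steps. By (5), outside an event of probability at most $|\mathscr V|e^{1-t}$, each step multiplies $W_B+t$ by at most $1+C_0$. In that case $W_u\le(1+C_0)^{|\mathscr V|}(W_v+t)$. □

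The next lemma collects what Lemma 4.1 yields when the weights at $v$ are summable. For any vertex $v$, let

$$A(v)=\{u:\ h(v,u)\le f(v)+1\}.$$

**Lemma 4.2.** *Fix a vertex $v$.*

*(i) If $f(u)>f(v)$ and $h(u,v)\le f(u)+1$, then $\mathscr F_n(u)\to0$ a.s.*

*(ii) The probability that the chain jumps from $A(v)$ to its complement at some time $k\ge m$ tends to $0$ as $m\to\infty$, uniformly in the distribution of $X_m$. In particular, a.s. there are only finitely many such jumps.*

*Proof.* Suppose that $a\ge h(u,v)$ and $a>f(v)+1$. Then $W_v^a(I)\le\sum_{k\ge1}k^{f(v)-a}<\infty$ for every $I$. Integrating the tail bound of Lemma 4.1 and letting $n\to\infty$ gives

$$\sum_{k\ge m}k^{f(u)-a}P(X_k=u)\le C',\tag{6}$$

where $C'$ depends neither on $m$ nor on the distribution of $X_m$.

For (i), take $a=f(u)+1$ and $m=1$. Then $\sum_k k^{-1}\mathbf 1(X_k=u)<\infty$ a.s., and Kronecker's lemma applies.

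For (ii), note that by (2) every edge $uw$ leaving $A(v)$ has height greater than $f(v)+1$. Choose $\delta>0$ so that all these heights are at least $f(v)+1+2\delta$, and put $a=f(v)+1+\delta$. Then (6) holds for every $u\in A(v)$. For such an edge and $k\ge m\ge k_0$, we have

$$p_k(u,w)\le\kappa\,m^{-\delta}k^{f(u)-a}.$$

So the expected number of exits from $A(v)$ at times $k\ge m$ is $O(m^{-\delta})$. □

**Proof of Theorem 2.1.** Part (i) is Lemma 4.2(i), applied with $v=v_*$ to each $u\ne v_*$.

For (ii), among the vertices with $h(v,v_*)>f(v)+1$, choose $v$ with the smallest value of $f$. Let $u\in A(v)\setminus\{v\}$. If $f(u)<f(v)$, then $h(u,v_*)\le f(u)+1$ by the choice of $v$, and (2) gives the contradiction $h(v,v_*)\le f(v)+1$. Hence $f(u)>f(v)$. Since also $h(u,v)\le f(v)+1<f(u)+1$, Lemma 4.2(i) shows that $\mathscr F_n(u)\to0$ a.s. Therefore $\mathscr F_n(v)\to1$ a.s. on the event that the chain eventually stays in $A(v)$.

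That event has positive probability. Every vertex has a path to $v$, and every edge has positive transition probability from time $k_0$ on, so $P(X_m=v)>0$ for arbitrarily large $m$. For large $m$, Lemma 4.2(ii) shows that, given $X_m=v$, the chain stays in $A(v)$ forever with probability at least $1/2$. □

**Proof of Theorem 2.2.** Subtract a constant from $f$ so that $f(v_*)=0$. Then $\Delta=f(v)$ and $a=h(v_*,v)$.

Suppose $a>1$, so that $v\notin A(v_*)$. Almost surely the chain visits $v_*$ infinitely often, by Theorem 2.1, and leaves $A(v_*)$ finitely often, by Lemma 4.2(ii). So it eventually stays in $A(v_*)$, which proves (iii).

Now suppose $a\le1$. By (2) and weak reversibility, $0\le\Delta\le a$. Apply Lemma 4.1 in both directions between $v$ and $v_*$, with $I=(2^i,2^j]$ and $t=3\log j$. Since $\sum_j j\cdot j^{-3}<\infty$, the Borel–Cantelli lemma shows that a.s., for all large $j$ and all $0\le i<j$,

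$$C^{-1}W_{v_*}^a(I)-3\log j\ \le\ W_v^a(I)\ \le\ C\big(W_{v_*}^a(I)+3\log j\big).\tag{7}$$

Let $T(n)=n\mathscr F_n(v)$ be the number of visits to $v$ by time $n$. A visit at time $k$ contributes $k^{-(a-\Delta)}$ to $W_v^a$, so

$$2^{i(a-\Delta)}\,W_v^a(I)\ \le\ T(2^j)-T(2^i)\ \le\ 2^{j(a-\Delta)}\,W_v^a(I).\tag{8}$$

*Upper bound.* Take $i=0$ and use $W_{v_*}^a(I)\le\sum_{k\le2^j}k^{-a}$. Then (7) and (8) give

$$T(2^j)=O\big(2^{j(1-\Delta)}\big)\ \text{ if }a<1,\qquad T(2^j)=O\big(j\,2^{j(1-\Delta)}\big)\ \text{ if }a=1.$$

*Lower bound.* By Theorem 2.1, a.s. for all large $r$ the chain spends at least half of the block $(2^{r-1},2^r]$ at $v_*$. That block then contributes at least $2^{r(1-a)}/4$ to $W_{v_*}^a$. Hence, for all large $i$ and all $j>i$,

$$W_{v_*}^a(I)\ge\tfrac14\,(j-i)\,2^{i(1-a)}.$$

Take $i=j-1$ if $a<1$, and $i=j-\lceil16C\log j\rceil$ if $a=1$. In both cases (7) gives $W_v^a(I)\ge2^{i(1-a)}/(8C)$ for large $j$. By (8),

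$$T(2^j)\ge\frac{2^{i(1-\Delta)}}{8C}.$$

The right side is at least a positive constant times $2^{j(1-\Delta)}$ if $a<1$, and at least a positive constant times $j^{-16C}2^{j(1-\Delta)}$ if $a=1$.

Since $T$ is nondecreasing, these bounds extend from powers of two to all large $n$, at the cost of constant factors. Dividing by $n$ proves (i), and also (ii) with $K=16C+1$. □

## 5. Final remarks

Neither lemma uses the assumption that the values of $f$ are distinct, so ties need little extra work. Normalize $\min f=0$ and let $\mathscr V_*$ be the set of minimizers. As in [9, §5], call the process height normalized if for each $v$ there is an $s\in\mathscr V_*$ with $h(v,s)\le f(v)+1$.

**Proposition 5.1.** *Let the process be weakly reversible, with any starting point and with ties allowed.*

*(i) If it is height normalized, then $\mathscr F_n(\mathscr V_*)\to1$ a.s. Otherwise there is a vertex $v\notin\mathscr V_*$ such that, with positive probability, the relative frequency of $\{u\in A(v):f(u)=f(v)\}$ tends to $1$.*

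*(ii) If it is height normalized, then a.s. it eventually stays in one of the sets $A(s)$, $s\in\mathscr V_*$. On the event that this set is $A$, parts (i) and (ii) of Theorem 2.2 hold for each $v\in A$, with $\Delta=f(v)$ and $a=\max_{s\in A\cap\mathscr V_*}h(s,v)\le1$.*

*Proof.* The first assertion of (i) follows from Lemma 4.2(i). For the second, choose $v$ with the least value of $f$ among the vertices that violate height normalization. The argument for Theorem 2.1(ii) shows that $f\ge f(v)$ on $A(v)$, that the vertices of $A(v)$ with $f>f(v)$ have limiting frequency zero, and that the chain is trapped in $A(v)$ with positive probability.

For (ii), the sets $A(s)$ are equal or disjoint by (2). Almost surely each is left finitely often and some $s\in\mathscr V_*$ is visited infinitely often, so the chain eventually stays in one of them. If that set is $A$, then $\mathscr F_n(A\cap\mathscr V_*)\to1$. Summing Lemma 4.1 over $s\in A\cap\mathscr V_*$ gives (7), with a larger $C$ and with $\sum_s W_s^a$ in place of $W_{v_*}^a$. The rest of the proof of Theorem 2.2 is unchanged. □

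This differs in two places from the extensions sketched in [9, Theorems 2.1\* and 2.2\*], and both changes are needed.

First, the set in (i) cannot be replaced by a single vertex. The bottom of the only trap may consist of two vertices of equal value, each leading to the other with probability $1/2$. Then neither has frequency tending to $1$.

Second, the maximum in (ii) cannot be replaced by a minimum. Take two vertices $v,v'$ with $f\equiv0$ and $p_k(v,v')=p_k(v',v)=1/(k+1)$; chains of this type are studied in [5, 7]. A minimum would give $\mathscr F_n(v)\asymp1$. However, the probability of no jump between times $m$ and $n$ is $m/n$. So for any integer $L\ge2$, whatever the past up to time $m$, the chain is at $v'$ throughout $[2m,2Lm]$ with probability at least $1/(4L)$. Almost surely this happens for infinitely many $m$ of the form $(2L)^j$, and hence $\liminf_n\mathscr F_n(v)=0$ a.s.
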